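\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddiag}{ddiag}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Logarithmic Sobolev Inequality\\ for the Burer--Monteiro Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

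\begin{document}
\maketitle

\begin{abstract}
We study Langevin dynamics for the Burer--Monteiro factorization of a semidefinite program (SDP) with diagonal constraints, on a product of $n$ spheres $S^d$. At large inverse temperature $\beta$, Li and Erdogdu bounded the inverse logarithmic Sobolev constant by $n\beta^2$ times an uncontrolled function of the cost matrix. We determine its true order. For almost every cost matrix and $d\ge3\sqrt n$, it equals $\beta\|X^*\|/d$ up to absolute constants, where $X^*$ solves the SDP. The upper bound $100n\beta$ holds in the whole range $(d+1)(d+2)>2n$.

For $d\ge3\sqrt n$, after a small Gaussian perturbation of any cost matrix, the inequality holds from a polynomial value of $\beta$ onward. The Riemannian Langevin algorithm therefore samples the low temperature Gibbs distribution, and solves the SDP, in polynomially many iterations. The dependence on the accuracy $\epsilon$ improves from $\epsilon^{-4.5}$ to $\epsilon^{-2}$ at a fixed temperature, and to $\log^5(1/\epsilon)$ with cooling.
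\end{abstract}

\section{Introduction}

This paper concerns the Burer--Monteiro problem \cite{BM}
\begin{equation}\label{eq:bm}
\min_{x\in M}F(x),\qquad F(x):=\SDP(A)-\langle x,Ax\rangle,\qquad M:=(S^d)^n .
\end{equation}
A point of $M$ is an $n\times(d+1)$ matrix with unit rows, the cost matrix $A$ is symmetric, and
\[
\SDP(A):=\max\{\langle A,X\rangle: X\succeq0,\ X_{ii}=1\text{ for all }i\}.
\]
Taking $-A$ to be an adjacency matrix gives the Max-Cut relaxation \cite{GW}. If $(d+1)(d+2)>2n$, the minimum of $F$ is zero, and for almost every $A$ the Hessian has a negative eigenvalue at each suboptimal critical point \cite{BVB}.

Li and Erdogdu \cite{LE} proposed to solve \eqref{eq:bm} by discretizing the Langevin diffusion on $M$ with stationary distribution $\nu\propto e^{-\beta F}$. Their analysis rests on a logarithmic Sobolev inequality (LSI) with constant $\alpha$. Their Theorem 3.4 gives $\alpha^{-1}=O(n\beta^2)$ for $\beta\gtrsim(nd)^3$. Their Corollary 4.1 deduces that $\widetilde O(n^{22.5}\epsilon^{-4.5})$ iterations reach accuracy $\epsilon$. All three bounds hide constants of the instance, such as the smallest nonzero Hessian eigenvalue, in absolute value, over all critical points. These constants are not estimated there.

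Low temperature functional inequalities have been studied for Morse potentials \cite{MS}, under Polyak--\L ojasiewicz and related conditions \cite{CSt,GHS,CSr}, and on general manifolds under conditions that ensure escape from saddles \cite{Capel}. These results are expressed through parameters of the landscape. For \eqref{eq:bm}, explicit constants are known at high temperature \cite{BB}, and the spectral gap is understood for the mean-field ferromagnet \cite{BeM}. To our knowledge, the order of $\alpha$ for general costs at rank $O(\sqrt n)$ was not known. We prove the following.

\begin{enumerate}
\item \textbf{Sharp LSI.} For almost every $A$, for $d\ge3\sqrt n$ and for large $\beta$, we have $\alpha^{-1}=\Theta(\beta\|X^*\|/d)$ with absolute constants. The conditioning of the instance affects only how large $\beta$ must be. Under the rank condition of \cite{LE}, we get $\alpha^{-1}\le100n\beta$.
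\item \textbf{Temperature.} With instance constants hidden as in \cite{LE}, it suffices that $\beta\gtrsim n^2d^3$. For a Gaussian perturbation of any cost and $d\ge(1+\gamma)\sqrt{2n}$, with $\gamma>0$ fixed, the threshold is polynomial with nothing hidden.
\item \textbf{Runtime.} The algorithm of \cite{LE}, at their rank and with their convention on constants, needs $\widetilde O(n^{6.5}\epsilon^{-2}+n^{10.5})$ iterations. With cooling, the cost of sampling $\nu$ is polylogarithmic in $\beta$, and the cost of optimizing is polylogarithmic in $1/\epsilon$.
\end{enumerate}

Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:lsi} states the LSI and the runtime bounds, and Section \ref{sec:sdp} applies them to generic and perturbed costs. Sections \ref{sec:disc} and \ref{sec:over} discuss the results and outline the argument. The proofs occupy Sections \ref{sec:p1}--\ref{sec:p4}.

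\section{The Langevin Algorithm and Its Discretization Error}\label{sec:alg}

Throughout, $n,d\ge2$, $p:=d+1$, and $N:=nd=\dim M$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\dist$ for the associated distance, and $\|\cdot\|$ for the operator norm. The rows of $x$ are $x_i\in\mathbb R^p$, and $\ddiag$ sets off-diagonal entries to zero. The letter $C$ denotes absolute constants.

The diagonal of $A$ does not affect $F$, so we take it to be zero. Put
\[
K:=\max\Big\{1,\ \max_i\sum_j|A_{ij}|\Big\},\qquad S(x):=\ddiag(Axx^\top)-A .
\]
For tangent $v$ and any optimal solution $X^*$ of the SDP,
\begin{equation}\label{eq:basic}
\grad F(x)=2S(x)x,\qquad \nabla^2F(x)[v,v]=2\langle v,S(x)v\rangle,\qquad \langle S(x),X^*\rangle=-F(x).
\end{equation}
The absolute row sums of $S(x)$ are at most $2K$. Hence $\|\nabla^2F\|\le4K$ and $\Delta F\le4KN$. Also $0\le F\le2nK$.

Let $\mathrm{vol}$ be the uniform probability measure on $M$, and let $d\nu=\cZ^{-1}e^{-\beta F}d\mathrm{vol}$. The Langevin diffusion has generator $\beta^{-1}\Delta-\langle\grad F,\grad\cdot\rangle$ and Dirichlet form
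\[
\cE(f):=\frac1\beta\int|\grad f|^2\,d\nu .
\]
We denote by $\kappa$ and $\alpha$ the largest constants for which
\[
\Var_\nu(f)\le\frac1\kappa\cE(f),\qquad \Ent_\nu(f^2)\le\frac2\alpha\cE(f)
\]
hold for all Lipschitz $f$. This is the normalization of \cite{LE}. We have $\alpha\le\kappa$, and the Kullback--Leibler (KL) divergence to $\nu$ decays as $e^{-2\alpha t}$ along the diffusion \cite[Proposition 5.1.3, Theorem 5.2.1]{BGL}.

The Riemannian Langevin algorithm of \cite{LE}, with step size $\eta$, is
\begin{equation}\label{eq:alg}
Y_{k+1}=W\big(\exp(Y_k,-\eta\grad F(Y_k)),\ 2\eta/\beta\big).
\end{equation}
Here $W(x,t)$ is an independent Brownian motion on $M$, started at $x$ and observed at time $t$.

\begin{proposition}[Discretization Error]\label{prop:disc}
Let $T=k\eta$. Suppose that $\eta\le1/(4K)$ and $\beta\,\E F(Y_0)\le3KNT$. Then the KL divergence of the law of $Y_k$ from the law at time $T$ of the diffusion started at $Y_0$ is at most $39K^2NT^2/k$.
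\end{proposition}

\section{Sharp LSI and Runtime Complexity}\label{sec:lsi}

Our assumptions involve an integer $1\le r\le d$ and a number $\omega\in(0,1]$. We verify both in Section \ref{sec:sdp}.

\begin{assumption}[Rank Deficiency]\label{a1}
Every $x\in M$ is within distance $|\grad F(x)|/\omega$ of a matrix of rank at most $r$.
\end{assumption}

\begin{assumption}[Quadratic Growth]\label{a2}
There is $x^*\in M$ with $F(x^*)=0$ whose orbit $\cO:=\{x^*Q:Q\in SO(p)\}$ satisfies $F(x)\ge\omega\min\{1,\dist(x,\cO)^2\}$ for all $x\in M$.
\end{assumption}

Set $X^*:=x^*x^{*\top}$, $\xi:=\|X^*\|\in[1,n]$ and $q:=p-r\ge1$. We call $f$ \emph{invariant} if $f(xQ)=f(x)$ for all $Q\in SO(p)$. Every function of $xx^\top$ is invariant.

\begin{theorem}[Sharp Logarithmic Sobolev Inequality]\label{thm:main}
There is an absolute constant $C_0$ such that, under Assumptions \ref{a1} and \ref{a2} and for all
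\[
\beta\ge\beta_*:=C_0\,n^2p^3(K/\omega)^8,
\]
we have
\[
\frac{\beta\|X^*\|}{2p}\ \le\ \frac1\kappa\ \le\ \frac1\alpha\ \le\ \frac{100\,\beta\|X^*\|}{p-r}.
\]
Moreover, invariant functions satisfy $\Var_\nu(f)\le\tau\cE(f)$, where $\tau:=2800K^2\xi/\omega^3$ does not depend on $\beta$.
\end{theorem}

\begin{remark}[Comparison of Constants]\label{rem}
The bound of \cite{LE} is $605K_2n\beta^2/(K_*\lambda_*)$. In their notation, $K_2,K_3\ge1$ bound the second and third derivatives of $F$, and $K_*\le1$. The number $\lambda_*\le1$ is the Hessian gap in their weak Morse assumption. They also use a constant $C_F$ such that $|\grad F|$ is at least $C_F$ times the geodesic distance to the critical set.

Suppose their Morse assumption holds, critical points have rank at most $r$, and the minimizers form one orbit. Then
\[
\omega=\min\{C_F,\ \lambda_*^3/(3K_3^2)\}
\]
is admissible. Assumption \ref{a1} is immediate. Their assumption makes the Hessian at least $\lambda_*$ in directions normal to $\cO$, so $F\ge\lambda_*t^2/3$ at geodesic distance $t\le\lambda_*/K_3$ from $\cO$. There is no local minimum farther away, so $F\ge\lambda_*^3/(3K_3^2)$ there. Finally $K\le K_2$, as one sees from the Hessian on sphere $i$ when $x_j=\operatorname{sign}(A_{ij})x_i$ for all $A_{ij}\ne0$. Thus $K/\omega$ is bounded by a dimension-free polynomial in the constants hidden in \cite{LE}. We do not need their assumption that $\cO$ is geodesically convex.
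\end{remark}

In the next two statements, the parameters may be computed from any upper bounds on $\xi$ and $1/\omega$.

\begin{corollary}[Fixed Temperature]\label{cor:fixed}
In the setting of Theorem \ref{thm:main}, let $\delta\in(0,1)$, and let $H_0<\infty$ be the KL divergence of the law of $Y_0$ from $\nu$. Choose
\[
T\ge\frac{50\beta\xi}{q}\log\Big(e+\frac{2H_0}{\delta^2}\Big),\qquad k\ge\frac{80K^2NT^2}{\delta^2},\qquad\eta=\frac Tk .
\]
Then the law of $Y_k$ is within $\delta$ of $\nu$ in total variation. If $\epsilon\in(0,1]$ and
\begin{equation}\label{eq:beta}
\beta=\max\Big\{\beta_*,\ \frac{Cnp}{\epsilon}\log\frac{np}{\epsilon\delta}\Big\},
\end{equation}
then $F(Y_k)\le\epsilon$ with probability at least $1-2\delta$.
\end{corollary}

A uniform initialization has $H_0\le2nK\beta$.

\begin{corollary}[Cooling]\label{cor:cool}
In the same setting, start from the uniform distribution and run \eqref{eq:alg} in stages, doubling the inverse temperature from a value in $[\beta_*,2\beta_*)$ up to $\beta$. With the stage lengths given in Section \ref{sec:p4}, both conclusions of Corollary \ref{cor:fixed} hold after
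\[
\operatorname{poly}(n,d,K/\omega,1/\delta)\,\log^5\beta
\]
iterations in total.
\end{corollary}

\section{Application to Generic and Perturbed SDPs}\label{sec:sdp}

Let $A^0$ be any symmetric matrix with zero diagonal and $|A^0_{ij}|\le1$. For $\sigma\in(0,1]$, define
\begin{equation}\label{eq:pert}
A_{ij}=A_{ji}=A^0_{ij}+\sigma G_{ij}\quad(i<j),
\end{equation}
where the $G_{ij}$ are independent standard Gaussians.

\begin{theorem}[Verification of the Assumptions]\label{thm:smooth}
Let $r\le d$ satisfy $c:=(r+1)(r+2)/2-n\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the matrix \eqref{eq:pert} has $K\le8n^2/\delta$ and satisfies Assumptions \ref{a1} and \ref{a2} with
\[
\omega=(\sigma\delta/n)^{C(1+n/c)} .
\]
In particular, almost every cost matrix satisfies them for some $\omega>0$.
\end{theorem}

\begin{corollary}\label{cor:sdp}
\leavevmode
\begin{enumerate}
\item If $(d+1)(d+2)>2n$, then for almost every $A$ we have $\alpha^{-1}\le100n\beta$ for all $\beta\ge\beta_*$. For $d=\lceil\sqrt{2n}\rceil$ and a uniform initialization, algorithm \eqref{eq:alg} reaches accuracy $\epsilon$ with probability $1-\delta$ in
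\[
\widetilde O\Big(K^2\delta^{-2}\big(n^{6.5}\epsilon^{-2}+n^{10.5}(K/\omega)^{16}\big)\Big)
\]
iterations. Here $\widetilde O$ hides only logarithms.
\item Let $d\ge3\sqrt n$. With probability $1-\delta$, the matrix \eqref{eq:pert} satisfies
\[
\frac{\beta\|X^*\|}{2p}\le\frac1\alpha\le\frac{300\beta\|X^*\|}{p}\qquad\text{for all }\beta\ge\Big(\frac{nd}{\sigma\delta}\Big)^{C}.
\]
On this event, cooling solves its SDP to accuracy $\epsilon$, with probability $1-\delta$, in $(nd/(\sigma\delta))^C\log^5(2/\epsilon)$ iterations.
\item Fix $\gamma>0$ and let $d=\lceil(1+\gamma)\sqrt{2n}\rceil$. For \emph{every} $A^0$, algorithm \eqref{eq:alg} applied to a perturbation \eqref{eq:pert} finds an $\epsilon$-optimal solution of $\SDP(A^0)$ with probability $1-\delta$ in $\operatorname{poly}(n,1/\epsilon,1/\delta)$ iterations.
\end{enumerate}
\end{corollary}

For a graph with largest edge weight one, hyperplane rounding \cite{GW} turns a solution from part 3 into a cut of expected weight at least $0.878(1-\epsilon)$ times the maximum. This includes unweighted graphs, which form a null set of costs.

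\section{Discussion}\label{sec:disc}

\textbf{Relation to smoothed analysis.} Smoothed guarantees for \emph{optimizing} Burer--Monteiro objectives are due to \cite{BBJN,PJB}, and to Cifuentes and Moitra \cite{CM} at rank $(1+\gamma)\sqrt{2n}$. Assumption \ref{a1} and Lemma \ref{lem:rank} are versions of the mechanism in those papers. Assumption \ref{a2} quantifies the generic strict complementarity and nondegeneracy of \cite{AHO}. See \cite{Ding} for related growth bounds, and \cite{Almost} for the smoothed complexity of general SDPs. Our main contribution is the functional inequality, together with the resulting guarantees for Langevin dynamics.

\medskip\noindent
\textbf{Limitations.} The argument is specific to \eqref{eq:bm}, whereas \cite{LE} also treat general objectives. The threshold $\beta_*$ does not reach the order $nd$ that they suggest. The two sides of Theorem \ref{thm:main} differ by a factor of order $p/q$, which is unbounded near the smallest admissible rank. If only an approximate optimizer is wanted, dedicated solvers such as \cite{LP} have much better dependence on $n$.

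\section{Overview of the Proofs}\label{sec:over}

The usual landscape argument tests the Hessian at a local minimum in directions built from $X^*$ \cite{BVB,MMMO}. We use such directions at every point of $M$. In place of pointwise positivity of the Hessian, we use the Bochner--Yano formula, which gives approximate positivity after integration against $\nu$. The identity $\langle S(x),X^*\rangle=-F(x)$ then yields
\[
\int Ff^2\,d\nu\le\frac{2\xi}q\cE(f)+(\text{small error})\int f^2\,d\nu .
\]
This handles all saddles at once. It also explains why no Hessian gap appears in $\alpha$: the total negative curvature at a saddle is at least proportional to its height.

Near $\cO$, the loss is strongly convex in directions orthogonal to rotations. Together with the display above, this gives invariant functions a Poincar\'e constant independent of $\beta$, and then an LSI with constant $O(\beta\xi/q)$. Rotations contribute a further $O(\beta\xi/p)$, and also give the lower bound. The two contributions are added. Tightening the LSI with the Poincar\'e constant of all functions, as in \cite{LE}, would cost a second factor of $\beta$.

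\section{Discretization Error - Proof of Proposition \ref{prop:disc}}\label{sec:p1}

We use Girsanov's theorem, as in the Euclidean analysis of \cite{DT}. Condition on $Y_j=z$. Put $g=\grad F(z)$ and $\Omega_i=z_ig_i^\top-g_iz_i^\top$, so that the geodesic step on sphere $i$ ends at $e^{\eta\Omega_i}z_i$.

Let $B_t$ start at $z$ and have generator $\beta^{-1}\Delta$, and define $(V_t)_i=e^{t\Omega_i}(B_t)_i$. Rotations are isometries, so $V_\eta$ has the law of $Y_{j+1}$. For the same reason, $V$ is a diffusion with generator $\beta^{-1}\Delta+\langle b,\grad\cdot\rangle$, where $b_i(y)=\Omega_iy_i$.

We have $b(z)=-g$ and $\|\Omega_i\|=|g_i|\le2K$. The rows of $\grad F(y)$ are $-2(I-y_iy_i^\top)(Ay)_i$, so $\grad F$ is $4K$-Lipschitz in the Frobenius norm. Therefore
\[
\E|b(V_t)+\grad F(V_t)|^2\le36K^2\,\E|V_t-z|^2\le36K^2\big(2t^2|g|^2+4Nt/\beta\big),
\]
where we used $\E|B_t-z|^2=2n(1-e^{-dt/\beta})$.

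By Girsanov's theorem, the KL divergence is at most $\beta/4$ times the expected time integral of the squared drift difference. It is thus at most
\[
6\beta K^2\eta^3\sum_{j<k}\E|\grad F(Y_j)|^2+18K^2N\eta T .
\]
The Hessian bound and $\eta\le1/(4K)$ give
\[
\E F(Y_{j+1})\le\E F(Y_j)-\tfrac\eta2\E|\grad F(Y_j)|^2+4KN\eta/\beta .
\]
Summing, $\beta\eta\sum_j\E|\grad F(Y_j)|^2\le2\beta\,\E F(Y_0)+8KNT\le14KNT$. The KL divergence is therefore at most $(21+18)K^2N\eta T$. \qed

\section{Integrated Second Order Conditions - Proof of Theorem \ref{thm:main}}\label{sec:p2}

Throughout this section, $F_0:=\omega^3/(400K^2)$, so that $\tau=7\xi/F_0$. Inequalities for smooth functions extend to Lipschitz functions by approximation.

\subsection{Standard Tools}

On a closed connected manifold of dimension $m$ with $\Ric\ge\varrho>0$, the normalized volume satisfies $\Var(\phi)\le\varrho^{-1}\int|\grad\phi|^2$ and
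\begin{equation}\label{eq:ee}
\Ent(\phi^2)\le\frac m2\log\Big(1+\frac4{m\varrho}\int|\grad\phi|^2\Big)\qquad\text{if }\int\phi^2=1
\end{equation}
\cite[Proposition 4.8.1, Theorem 6.8.1]{BGL}. Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that
\begin{equation}\label{eq:roth}
\Ent_\nu(f^2)\le\Ent_\nu\big((f-\nu(f))^2\big)+2\Var_\nu(f).
\end{equation}

Write $\Ric_\nu=\Ric+\beta\nabla^2F$ and $\operatorname{div}_\nu w=\operatorname{div}w-\beta\langle\grad F,w\rangle$. On $M$ we have $\Ric[w,w]=(d-1)|w|^2$. For a vector field $w$, view $\nabla w$ as the map $v\mapsto\nabla_vw$. Integrating the identity $\operatorname{div}_\nu(\nabla_ww)=\Tr((\nabla w)^2)+\Ric_\nu[w,w]+w(\operatorname{div}_\nu w)$ gives the Bochner--Yano formula
\begin{equation}\label{eq:yano}
\int\Big(\Tr((\nabla w)^2)+\Ric_\nu[w,w]\Big)d\nu=\int(\operatorname{div}_\nu w)^2d\nu\ge0 .
\end{equation}

Let $U$ be a domain with smooth boundary, and let $f$ be smooth with zero normal derivative on $\partial U$. The weighted Reilly formula \cite[Theorem 1.1]{KM} implies, with $g=\grad f$,
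\begin{equation}\label{eq:reilly}
\int_U(\operatorname{div}_\nu g)^2d\nu\ge\int_U\Ric_\nu[g,g]\,d\nu+\int_{\partial U}\mathrm{II}[g,g]\,d\nu_{\partial U}.
\end{equation}
For a regular sublevel set of $F$, the second fundamental form is $\mathrm{II}=\nabla^2F/|\grad F|$.

Finally, let $\phi=fe^{-\beta F/2}/\sqrt{\cZ}$. Integration by parts gives
\begin{equation}\label{eq:ground}
\int|\grad\phi|^2d\mathrm{vol}+\frac{\beta^2}4\nu(|\grad F|^2f^2)=\beta\cE(f)+\frac\beta2\nu(f^2\Delta F)\le\beta\cE(f)+2\beta KN\nu(f^2).
\end{equation}

\subsection{The Energy Inequality}

The next lemma holds for every cost matrix, rank and temperature.

\begin{lemma}\label{lem:key}
Let $X^*$ be any optimal solution, let $\xi=\|X^*\|$, and let $\theta\in(0,1]$. Let $R(x)$ be a smooth family of symmetric $p\times p$ matrices with $\|R\|\le1$, whose directional derivatives satisfy $\|D_vR\|\le|v|/\sqrt\theta$. Then
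\[
\int\big(F|R|^2-6K|xR|^2\big)f^2\,d\nu\le\xi\,\cE(f)+\frac{9n^2p^2}{2\beta\theta}\,\nu(f^2).
\]
\end{lemma}

\begin{proof}
Write $X^*=yy^\top$. The columns $y^a$ of $y$ satisfy $\sum_a|y^a|^2=n$. With $P_i=I-x_ix_i^\top$, define tangent fields
\[
u^{ab}_i:=y_{ia}P_iRe_b,\qquad 1\le b\le p .
\]
We apply \eqref{eq:yano} to each $w=fu^{ab}$ and sum over $a,b$.

\emph{The Hessian term.} We have $\sum_{a,b}\langle u^{ab},Su^{ab}\rangle=\sum_{i,j}S_{ij}X^*_{ij}\Tr(RP_iP_jR)$, and
\[
\Tr(RP_iP_jR)=|R|^2-|Rx_i|^2-|Rx_j|^2+\langle x_i,x_j\rangle\langle Rx_i,Rx_j\rangle .
\]
The last three terms have total absolute value at most $\frac32(|Rx_i|^2+|Rx_j|^2)$. By \eqref{eq:basic}, the bound $|X^*_{ij}|\le1$ and the row sums of $S$,
\begin{equation}\label{eq:hess}
\sum_{a,b}\nabla^2F[u^{ab},u^{ab}]\le-2\big(F|R|^2-6K|xR|^2\big).
\end{equation}

\emph{The other terms.} For $u=u^{ab}$ we have $|u|\le|y^a|$ and
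\[
(\nabla_vu)_i=y_{ia}\big(P_i(D_vR)e_b-\langle x_i,Re_b\rangle v_i\big).
\]
Hence $\|\nabla u\|\le2|y^a|/\sqrt\theta$. With $g=\grad f$,
\[
\Tr\big((\nabla(fu))^2\big)=\langle g,u\rangle^2+2f\langle g,\nabla_uu\rangle+f^2\Tr((\nabla u)^2).
\]
Summed over $a,b$, the first term equals $|y^\top gR|^2\le\xi|g|^2$. The second is at most $4np|f||g|/\sqrt\theta\le|g|^2+4n^2p^2f^2/\theta$. The third is at most $4Nnpf^2/\theta$. The Ricci term contributes at most $(d-1)npf^2$. Since $\xi\ge1$, the total is at most
\[
2\xi|g|^2+9n^2p^2f^2/\theta .
\]
Insert this and \eqref{eq:hess} into \eqref{eq:yano}, and divide by $2\beta$.
\end{proof}

The choice $R=I$ gives a positive temperature analogue of the Grothendieck-type inequality of \cite{MMMO}. We instead let $R$ select the directions that $x$ nearly annihilates.

\begin{proposition}[Energy Inequality]\label{prop:energy}
Under Assumption \ref{a1} and for $\beta\ge\beta_*$,
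\begin{equation}\label{eq:energy}
q\,\nu(Ff^2)\le2\xi\,\cE(f)+\frac{F_0}8\,\nu(f^2).
\end{equation}
\end{proposition}

\begin{proof}
Take $\theta=F_0/(24Kp)$ and $R=(I+x^\top x/\theta)^{-1}$. Then $\|xR\|\le\sqrt\theta/2$, so $6K|xR|^2\le F_0/16$. The derivative $D_vR=-R(v^\top x+x^\top v)R/\theta$ has norm at most $|v|/\sqrt\theta$.

By Assumption \ref{a1} and the Eckart--Young theorem, the $q$ smallest eigenvalues of $x^\top x$ sum to at most $|\grad F|^2/\omega^2$. Since $(1+s)^{-2}\ge1-2s$,
\[
|R|^2\ge q-\frac{2|\grad F|^2}{\theta\omega^2}.
\]
By \eqref{eq:ground}, $\nu(|\grad F|^2f^2)\le\beta^{-1}(4\cE(f)+8KN\nu(f^2))$. Lemma \ref{lem:key} and $F\le2nK$ now give
\[
q\,\nu(Ff^2)\le\Big(\xi+\frac{16nK}{\beta\theta\omega^2}\Big)\cE(f)+\Big(\frac{F_0}{16}+\frac{37K^2n^2p^2}{\beta\theta\omega^2}\Big)\nu(f^2).
\]
Both fractions involving $\beta$ are at most $F_0/16$ once $\beta\ge CK^3n^2p^3/(\omega F_0)^2$. This follows from $\beta\ge\beta_*$.
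\end{proof}

\subsection{Convexity Near the Global Minima}

Call a tangent vector at $x$ \emph{horizontal} if it is orthogonal to $x\Omega$ for all skew-symmetric $\Omega$. Gradients of invariant functions are horizontal.

\begin{lemma}\label{lem:local}
Under Assumptions \ref{a1} and \ref{a2}, all local minimizers lie in $\cO$. If $F(x)\le F_0$, then $\dist(x,\cO)\le\omega/(20K)$, and $\nabla^2F(x)[v,v]\ge\omega|v|^2$ for all horizontal $v$.
\end{lemma}

\begin{proof}
At a local minimizer $x$, Assumption \ref{a1} provides a unit vector $z$ with $xz=0$. Testing the Hessian on all $uz^\top$ gives $S(x)\succeq0$. So $F(x)=0$ by \eqref{eq:basic}, and $x\in\cO$. In particular $S^*:=S(x^*)$ satisfies $S^*\succeq0$ and $S^*x^*=0$. Expanding Assumption \ref{a2} along geodesics normal to $\cO$ gives
\begin{equation}\label{eq:atmin}
\langle v,S^*v\rangle\ge\omega|v|^2\qquad\text{for horizontal }v\text{ at }x^*.
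\end{equation}

Let $s$ be the smallest nonzero singular value of $x^*$, with unit singular vectors $e,u$ and $x^*e=su$. The matrix $ue^\top$ is orthogonal to every $x^*\Omega$ and is annihilated by $S^*$. Its component normal to $M$ has rows $su_i^2x_i^*$, and so has norm at most $s$. Applying \eqref{eq:atmin} to its tangential component gives $\omega(1-s^2)\le2Ks^2$. Thus $s^2\ge\omega/(3K)$.

Now let $F(x)\le F_0$. Assumption \ref{a2} gives $t:=\dist(x,\cO)\le\omega/(20K)$, and after a rotation $t=|x-x^*|$. Note that $\|S(x)-S^*\|\le2Kt$. Let $v$ be a unit horizontal vector at $x$. Decompose it orthogonally at $x^*$ as
\[
v=v_{\mathrm n}+x^*\Omega+v_{\mathrm h},
\]
with $v_{\mathrm n}$ normal to $M$ and $v_{\mathrm h}$ horizontal. Since $\langle v_i,x_i\rangle=0$, we have $|v_{\mathrm n}|\le t$.

We may take the block of $\Omega$ on $\ker x^*\times\ker x^*$ to vanish. Then $|x^*\Omega|^2\ge s^2|\Omega|^2/2$. On the other hand, $|x^*\Omega|^2=\langle v,(x^*-x)\Omega\rangle\le t|\Omega|$. Hence $|x^*\Omega|^2\le6Kt^2/\omega$, and
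\[
\langle v,S(x)v\rangle\ge\omega|v_{\mathrm h}|^2-4Kt-2Kt\ge\omega-7Kt^2-6Kt\ge\omega/2 .\qedhere
\]
\end{proof}

By Sard's theorem, $F$ has a regular value $F_1\in[F_0/2,F_0]$. Fix the invariant set $U:=\{F\le F_1\}$. Each component of $U$ contains a local minimizer, and $\cO$ is connected, so $U$ is connected.

\subsection{Inequalities for Invariant Functions}

\begin{lemma}\label{lem:inv}
Every invariant $f$ satisfies $\Var_\nu(f)\le\tau\cE(f)$ and $\Ent_\nu(f^2)\le(4\beta\xi/q)\,\cE(f)$.
\end{lemma}

\begin{proof}
The generator on $U$ with Neumann boundary conditions commutes with rotations. The invariant subspace of $L^2(U,\nu)$ therefore has a basis of smooth invariant eigenfunctions. Let $h$ be a nonconstant one, with eigenvalue $-\lambda$. We have $\lambda>0$ because $U$ is connected.

The gradient of $h$ is horizontal. By Lemma \ref{lem:local}, the boundary term in \eqref{eq:reilly} is nonnegative, and
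\[
\beta^2\lambda^2\int_Uh^2d\nu\ge\beta\omega\int_U|\grad h|^2d\nu=\beta^2\omega\lambda\int_Uh^2d\nu .
\]
Thus $\lambda\ge\omega$.

We pass from $U$ to $M$ in the manner of \cite{BBCG}. Subtract a constant so that $\int_Uf\,d\nu=0$. Then \eqref{eq:energy} gives
\[
\nu(f^2)\le\frac{\cE(f)}\omega+\frac2{F_0}\nu(Ff^2)\le\frac{5\xi}{F_0}\cE(f)+\frac14\nu(f^2).
\]
This proves the first claim.

For the second, let $f$ be any function with $\nu(f^2)=1$, and take $\phi$ as in \eqref{eq:ground}. Since $\cZ\le1$,
\[
\Ent_\nu(f^2)=\Ent_{\mathrm{vol}}(\phi^2)+\beta\nu(Ff^2)+\log\cZ\le\Ent_{\mathrm{vol}}(\phi^2)+\beta\nu(Ff^2).
\]
Use \eqref{eq:ee} with $\varrho=1$, then \eqref{eq:ground}, then $\log(1+a+b)\le\sqrt a+3b^{1/3}$. This gives
\[
\Ent_{\mathrm{vol}}(\phi^2)\le\sqrt{N\beta\cE(f)}+3N(\beta K)^{1/3}\le\frac\beta q\cE(f)+Nq+3N(\beta K)^{1/3}.
\]
We have $Nq+3N(\beta K)^{1/3}+2\le\beta F_0/(56q)$ once $\beta\ge Cn^{3/2}p^3K^{1/2}F_0^{-3/2}$, and hence for $\beta\ge\beta_*$. By \eqref{eq:energy} and homogeneity, every $f$ satisfies
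\[
\Ent_\nu(f^2)+2\nu(f^2)\le\frac{3\beta\xi}q\cE(f)+\frac{\beta F_0}{7q}\nu(f^2).
\]
For invariant $f$, apply this to $f-\nu(f)$, and use \eqref{eq:roth} and the first claim.
\end{proof}

\subsection{Inequalities for General Functions}

\emph{Mass outside $U$.} Let $\chi=\min\{1,(4F/F_0-1)_+\}$. It equals one on $U^c$ and vanishes where $F\le F_0/4$. Since $F\ge0$ and $\|\nabla^2F\|\le4K$, we have $|\grad F|^2\le8KF$, and so $|\grad\chi|^2\le64K/F_0$. Applying \eqref{eq:energy} to $\chi f$ gives
\[
\int_{U^c}f^2d\nu\le\nu(\chi^2f^2)\le\frac{16\xi}{F_0}\cE(\chi f)\le\frac{32\xi}{F_0}\Big(\cE(f)+\frac{64K}{\beta F_0}\nu(f^2)\Big).
\]
As $\xi\le n$ and $\beta\ge\beta_*$, it follows that
\begin{equation}\label{eq:tail}
2np^2\int_{U^c}f^2d\nu\le\frac{\beta\xi}p\cE(f)+\frac12\nu(f^2).
\end{equation}

\emph{Decomposition along orbits.} Put $f_x(Q)=f(xQ)$, and let $\E_Q$ denote the Haar average on $SO(p)$. Define the invariant functions $\hat f=\E_Qf_x$ and $\bar f=(\E_Qf_x^2)^{1/2}$. By Cauchy--Schwarz, $\cE(\hat f)\le\cE(f)$ and $\cE(\bar f)\le\cE(f)$. Moreover,
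\begin{align*}
\Var_\nu(f)&=\int\Var_Q(f_x)\,d\nu+\Var_\nu(\hat f),\\
\Ent_\nu(f^2)&=\int\Ent_Q(f_x^2)\,d\nu+\Ent_\nu(\bar f^2).
\end{align*}

In the Frobenius metric, $SO(p)$ has dimension at most $p^2/2$ and Ricci curvature $(p-2)/4\ge p/12$. With $\Gamma(x):=\E_Q|\grad f(xQ)|^2$, we have $\E_Q|\grad f_x|^2\le\|x\|^2\Gamma(x)$ and $\nu(\Gamma)=\beta\cE(f)$. On $U$, Lemma \ref{lem:local} gives $\|x\|^2\le2\xi$, and so
\[
\Var_Q(f_x)\le\frac{24\xi}p\Gamma(x),\qquad\Ent_Q(f_x^2)\le\frac{48\xi}p\Gamma(x).
\]
On $U^c$ we use $\|x\|^2\le n$, and $\log(1+a)\le\sqrt a$ in \eqref{eq:ee}, to get
\[
\Var_Q(f_x)\le\bar f^2,\qquad\Ent_Q(f_x^2)\le\big(6np\,\Gamma\bar f^2\big)^{1/2}\le\frac\Gamma p+2np^2\bar f^2 .
\]

\emph{Upper bound.} Let $\nu(f)=0$. Combine these estimates with \eqref{eq:tail}, Lemma \ref{lem:inv} and $\tau\le\beta\xi/p$. We obtain
\[
\nu(f^2)\le\frac{26\beta\xi}p\cE(f)+\frac12\nu(f^2),\qquad\Ent_\nu(f^2)\le\frac{54\beta\xi}q\cE(f)+\frac12\nu(f^2).
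\]
By \eqref{eq:roth}, $2/\alpha\le(54+\frac52\cdot52)\beta\xi/q=184\beta\xi/q$.

\emph{Lower bound.} Let $u$ be a unit top eigenvector of $X^*$, and take $f(x)=u^\top xe_1$. Then $\cE(f)\le1/\beta$. By rotation invariance, $\Var_\nu(f)=\nu(|x^\top u|^2)/p$. On $U$ we have $|x^\top u|\ge\sqrt\xi-1/20$. Also $\nu(U)\ge3/4$, by \eqref{eq:energy} for a constant function. Hence $\Var_\nu(f)\ge\xi/(2p)$. \qed

\section{Perturbed Cost Matrices - Proof of Theorem \ref{thm:smooth}}\label{sec:p3}

Since $\E\sum_{i,j}|A_{ij}|\le2n^2$, we have $K\le K_0:=8n^2/\delta$ with probability at least $1-\delta/4$. The next three lemmas supply the other events we need.

The function $A\mapsto\SDP(A)$ is convex, and optimal solutions are its subgradients. Thus $X^*$ is almost surely unique. By strong duality, $S^*:=\ddiag(AX^*)-A$ satisfies $S^*\succeq0$ and $S^*X^*=0$, and it is the unique dual slack matrix.

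\subsection{Few Small Eigenvalues}

\begin{lemma}\label{lem:rank}
Let $\Lambda=3K_0n/\sigma$ and $\rho=(\delta/4)\Lambda^{-1-2n/c}$. With probability at least $1-\delta/4$, for every diagonal $D$ with $\|D\|\le K_0$, the matrix $D-A$ has at most $r$ eigenvalues in $(-\rho,\rho)$.
\end{lemma}

\begin{proof}
Let $\ell=r+1$. We may assume $\ell\le n$. Suppose $D-A$ has $\ell$ such eigenvalues. Choose an $\ell\times\ell$ minor of largest absolute value in the matrix of their eigenvectors, with row set $J$. By Cramer's rule, their span has a basis $(v^a)_{a\in J}$ with entries in $[-1,1]$ that restricts to the coordinate basis on $J$. Round the entries of $D$ outside $J$ toward zero to multiples of $\rho$. The resulting matrix $B$ satisfies $|Bv^a|\le2\rho\sqrt n$.

Fix $J$, the rounded entries, and the entries of $A$ outside $J\times J$. Let $(B,v)$ and $(\tilde B,\tilde v)$ be two configurations compatible with these data. Then $B-\tilde B$ is supported on $J\times J$, so
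\[
|B_{ab}-\tilde B_{ab}|=|\langle v^a,(B-\tilde B)\tilde v^b\rangle|\le4\rho n\qquad(a,b\in J).
\]
Each of the $\ell(\ell-1)/2$ remaining Gaussian entries must therefore lie in a fixed interval of length $4\rho n$. By a union bound, the failure probability is at most
\[
n^\ell(3K_0/\rho)^{n-\ell}(2\rho n/\sigma)^{\ell(\ell-1)/2}\le\Lambda^{2n+c}\rho^c\le\delta/4 .\qedhere
\]
\end{proof}

\subsection{Strict Complementarity}

\begin{lemma}\label{lem:comp}
With probability at least $1-\delta/4$, we have $X^*+S^*\succeq\mu I$, where $\mu=\sigma\delta/(56n^2)$.
\end{lemma}

\begin{proof}
\emph{A parametrization.} Let $B$ be diagonal with entries $b_i$ that are uniform on $[1,2]$, independent of each other and of $A$. Put $\hat A=B^{-1/2}AB^{-1/2}$. The SDP with cost $\hat A$ and constraints $X_{ii}=b_i$ has optimal pair
\[
\hat X=B^{1/2}X^*B^{1/2},\qquad\hat S=B^{-1/2}S^*B^{-1/2}.
\]
On the space of symmetric matrices, its data $H=B+\hat A$ have density
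\[
\psi(H)\propto\mathbf 1_{[1,2]^n}(b)\prod_{i<j}\sqrt{b_ib_j}\,\exp\Big(-\frac{(\sqrt{b_ib_j}\,\hat A_{ij}-A^0_{ij})^2}{2\sigma^2}\Big).
\]
Write $\mathsf D=\ddiag$, and let $Z_+$ be the positive part of a symmetric matrix $Z$. Define the Lipschitz map
\[
\Theta(Z)=\mathsf DZ_++(I-\mathsf D)(Z-Z_+).
\]
By the optimality conditions, $Z=\hat X-\hat S$ is almost surely the only solution of $\Theta(Z)=H$. The area formula shows that $Z$ has density $\psi(\Theta)|\det D\Theta|$.

\emph{A shift that increases the Jacobian.} For $t\ge0$, let $\Phi_t(Z)=Z+t\operatorname{sign}(Z)$. This is a diffeomorphism from the nonsingular matrices onto the set $\mathcal G_t$ of matrices with no eigenvalue in $[-t,t]$. If $\Pi_+$ projects onto the range of $Z_+$, then $\Theta(\Phi_t(Z))=\Theta(Z)+t\Pi_+$.

Let $z_a$ be the eigenvalues of $Z$. Its eigenvectors induce an orthonormal basis of the symmetric matrices, indexed by pairs $\{a,b\}$. In this basis, the divided difference formula gives
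\[
D(\Theta\circ\Phi_t)=\mathsf DW^++(I-\mathsf D)W^-,
\]
with $W^\pm$ diagonal. Their entries $(w^+,w^-)$ are $(1,0)$ if $z_a,z_b>0$, and $(0,1)$ if $z_a,z_b<0$. If $z_a>0>z_b$, they are
\[
\Big(\frac{z_a+t}{z_a-z_b},\ \frac{t-z_b}{z_a-z_b}\Big).
\]
All entries are nonnegative and nondecreasing in $t$.

Write $\mathsf D=O^\top O$, where $O$ has $n$ orthonormal rows. For invertible $W^-$, the determinant equals $\det W^-\det(OW^+(W^-)^{-1}O^\top)$. By Cauchy--Binet and continuity, in all cases
\[
\det D(\Theta\circ\Phi_t)=\sum_{|J|=n}\det(O_J)^2\prod_{j\in J}w^+_j\prod_{j\notin J}w^-_j .
\]
This is nonnegative and nondecreasing in $t$. Changing variables by $\Phi_t$, we get
\begin{equation}\label{eq:shift}
\mathbb P(Z\in\mathcal G_t)\ge\E\,\frac{\psi(H+t\Pi_+)}{\psi(H)} .
\end{equation}

\emph{The density ratio.} Let $t\le\sigma$. The shift increases each $b_i$ by an amount in $[0,t]$. Outside an event of probability at most $nt$, all $b_i$ stay in $[1,2]$. In that case the factors $\sqrt{b_ib_j}$ do not decrease, and $\sqrt{b_ib_j}\,\hat A_{ij}$ changes by at most $t|A_{ij}|+2t\le t(3+|G_{ij}|)$. The ratio in \eqref{eq:shift} is then at least $e^{-V}\ge1-V$, where
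\[
V=\frac t\sigma\sum_{i<j}\Big(|G_{ij}|(3+|G_{ij}|)+\tfrac12(3+|G_{ij}|)^2\Big),\qquad\E V\le\frac{6n^2t}\sigma .
\]
Hence $\mathbb P(Z\notin\mathcal G_t)\le7n^2t/\sigma$. Take $t=2\mu$. When $Z\in\mathcal G_t$, the ranks of $X^*$ and $S^*$ sum to $n$, and their nonzero eigenvalues are at least $t/2$. Their ranges are orthogonal, so the claim follows.
\end{proof}

\subsection{Quadratic Growth}

\begin{lemma}\label{lem:second}
Let $L=4n^2/(\sigma\delta)$. With probability at least $1-\delta/4$, every symmetric $E$ with zero diagonal satisfies
\[
\SDP(A+tE)\le\SDP(A)+t\langle X^*,E\rangle+\tfrac L2t^2|E|^2+o(t^2).
\]
\end{lemma}

\begin{proof}
By Alexandrov's theorem, the convex function $\SDP$ of $(A_{ij})_{i<j}$ has a second order expansion almost everywhere, with positive semidefinite Hessian. Along each coordinate line, its derivative is monotone with values in $[-2,2]$. The corresponding second derivative therefore integrates to at most $4$, and has expectation at most $2/\sigma$. The expected trace of the Hessian is thus at most $n^2/\sigma$. Markov's inequality finishes the proof.
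\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We work on the intersection of the four events. By Lemma \ref{lem:rank}, the eigenvectors of $S(x)$ with eigenvalues in $(-\rho,\rho)$ span at most $r$ dimensions. Projecting the columns of $x$ onto this span moves $x$ by at most $|S(x)x|/\rho$. So Assumption \ref{a1} holds with $\omega=\rho$.

The same lemma, applied to $S^*$, gives $\operatorname{rank}X^*\le r<p$. Hence $X^*=x^*x^{*\top}$ for some $x^*\in M$, and all such factors form one $SO(p)$ orbit $\cO$. Also $F(x)=\langle x,S^*x\rangle$ on $M$.

Let $v$ be tangent at $x^*$, and put $\dot X=vx^{*\top}+x^*v^\top$. Evaluating the cost $A+tE$ at $\exp(x^*,tv)$ gives
\[
\SDP(A+tE)\ge\SDP(A)+t\langle X^*,E\rangle+t^2\big(\langle E,\dot X\rangle-\langle v,S^*v\rangle\big)+o(t^2).
\]
With $E=\dot X/L$, Lemma \ref{lem:second} yields
\begin{equation}\label{eq:dotx}
|\dot X|^2\le2L\langle v,S^*v\rangle .
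\end{equation}

Now fix $x\in M$. Let $\Pi$ project onto the range of $X^*$, and put
\[
s=|(I-\Pi)x|,\qquad\Xi=\Pi xx^\top\Pi-X^*,\qquad D=\ddiag(\Xi).
\]
Lemma \ref{lem:comp} gives $F(x)\ge\mu s^2$. Since $xx^\top$ and $X^*$ have the same diagonal, $|D|\le|xx^\top-\Pi xx^\top\Pi|\le2\sqrt n\,s$.

Take $v=(\Xi(X^*)^\dagger-D)x^*$, where $\dagger$ is the pseudoinverse. The matrix $vx^{*\top}=\Xi-DX^*$ has zero diagonal, so $v$ is tangent. We have $|\dot X|\ge2|\Xi|-2\sqrt n\,|D|$. Since $S^*\Xi=0$, we also have $\langle v,S^*v\rangle\le2K|D|^2$. By \eqref{eq:dotx} and $L\ge n$,
\[
|\Xi|\le(\sqrt{KL}+\sqrt n)|D|\le4\sqrt{nKL}\,s .
\]

Write the polar decomposition $\Pi x=(X^*+\Xi)^{1/2}V$ with $VV^\top=\Pi$. Then $(X^*)^{1/2}V\in\cO$. The difference $\Upsilon=(X^*+\Xi)^{1/2}-(X^*)^{1/2}$ satisfies $\Xi=(X^*+\Xi)^{1/2}\Upsilon+\Upsilon(X^*)^{1/2}$. Pairing with $\Upsilon$ gives $|\Upsilon|\le|\Xi|/\sqrt\mu$. Consequently
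\[
\dist(x,\cO)\le s+|\Upsilon|\le5\sqrt{nKL/\mu}\;s .
\]
Both assumptions therefore hold with $\omega=\min\{\rho,\ \mu^2/(25nK_0L)\}$, and with any smaller value. This gives the stated bound. Letting $\delta\to0$ proves the claim for almost every $A$.
\end{proof}

\section{Proof of the Corollaries}\label{sec:p4}

We first bound the partition function. A cap of Euclidean radius $s\le1$ in $S^d$ has measure at least $(s/3)^p$, since $(3/s)^p$ such caps cover the sphere. Also $F(x)=\langle x-x^*,S^*(x-x^*)\rangle\le2K|x-x^*|^2$. Taking caps of radius $(2Kn\beta)^{-1/2}$ around the rows of $x^*$ gives, for $\beta\ge\beta_*$,
\begin{equation}\label{eq:Z}
1/\cZ\le e(18Kn\beta)^{np/2}\le\beta^{2np},\qquad\beta\nu(F)\le\log(1/\cZ)\le2np\log\beta .
\end{equation}
The bound on $\beta\nu(F)$ holds because the KL divergence of $\nu$ from $\mathrm{vol}$ is nonnegative.

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
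By Theorem \ref{thm:main}, the diffusion at time $T$ has KL divergence at most $\delta^2/2$ from $\nu$. We have $T\ge50\beta/p$ and $F\le2nK$, so Proposition \ref{prop:disc} applies and bounds the discretization error by $\delta^2/2$. Two applications of Pinsker's inequality prove the first claim. By \eqref{eq:Z}, $\nu(F\ge\epsilon)\le e^{-\beta\epsilon}\beta^{2np}$, which is at most $\delta$ under \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cool}]
We use each Gibbs distribution as a warm start for the next, as in \cite{KV}. Put $J=\lfloor\log_2(\beta/\beta_*)\rfloor$, $\beta_j=2^{j-J}\beta$ and $\delta'=\delta/(J+1)$. Write $\nu_j,\cZ_j$ for the corresponding distributions and partition functions. Stage $0$ samples $\nu_0$ to error $\delta'$ by Corollary \ref{cor:fixed}. Each later stage uses
\[
T=\tau\big(np\log\beta+\log(1/\delta')\big),\qquad k=\lceil80K^2NT^2/\delta'^2\rceil,\qquad\eta=T/k .
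\]

Suppose stage $j\ge1$ starts exactly from $\nu_{j-1}$. The density $h=d\nu_{j-1}/d\nu_j$ is invariant, and
\[
\nu_j(h^2)=\cZ_j/\cZ_{j-1}^2\le1/\cZ_{j-1}\le\beta^{2np}.
\]
The diffusion preserves invariance. By the last part of Theorem \ref{thm:main}, its total variation distance from $\nu_j$ at time $T$ is at most $\frac12\beta^{np}e^{-T/\tau}=\delta'/2$. By \eqref{eq:Z}, $\beta_j\nu_{j-1}(F)\le4T\le3KNT$. Proposition \ref{prop:disc} therefore adds an error of at most $\delta'/2$.

Markov kernels contract total variation, so the errors of all stages sum to at most $\delta$. Since $J=O(\log\beta)$, the iteration count is as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sdp}]
Constant multiples of $\delta$ are absorbed by rescaling it.

For part 1, apply Theorems \ref{thm:smooth} and \ref{thm:main} with $r=d$, using $\xi\le n$. When $d=\lceil\sqrt{2n}\rceil$, Corollary \ref{cor:fixed} gives $k=\widetilde O(K^2n^{3.5}\beta^2/\delta^2)$. Now insert \eqref{eq:beta}.

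For part 2, take $r=\lfloor2\sqrt n\rfloor$. Then $c\ge n$ and $q\ge p/3$. Apply the same two theorems and Corollary \ref{cor:cool}.

For part 3, take $r=d$, so that $c\ge2\gamma n$, and set $\sigma=\epsilon\delta/(4n^2)$. With probability at least $1-\delta$, we have $\sum_{i,j}|A_{ij}-A^0_{ij}|\le\epsilon/4$. On this event, every $(\epsilon/2)$-optimal solution for $A$ is $\epsilon$-optimal for $A^0$. Theorem \ref{thm:smooth} and Corollary \ref{cor:fixed} provide such a solution in polynomially many iterations.
\end{proof}

\end{document}
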